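# A short existence proof for the least orthogonal absolute deviations fit of a generalized logistic function to monotonic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Marošević proved that a generalized logistic function with fixed saturation level and asymmetry coefficient has a best fit, in the sense of least orthogonal absolute deviations, to monotonic data lying strictly between zero and the saturation level. The growth parameter is restricted to the sign of the trend, with zero allowed. We give a short proof of this theorem without minimizing sequences or limiting curves. Any admissible fit is replaced by one from an explicit compact set, and none of the individual deviations increases.*

**Key words:** *generalized logistic function, least orthogonal absolute deviations, existence of optimal parameters, line transversals*

**AMS subject classifications:** 65D10, 62J02, 52A35

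## 1. Introduction

Fix a saturation level $A>0$ and an asymmetry coefficient $\gamma>0$. The generalized logistic function (see [8]) is

$$f(t;b,c)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad b>0. \tag{1}$$

It is to be fitted to data $(w_i,t_i,f_i)$, $i=1,\dots,m$, with weights $w_i>0$, when both $t_i$ and $f_i$ are subject to error. Given corrections $\delta=(\delta_1,\dots,\delta_m)\in\mathbb R^m$ to the abscissae, let

$$d_i=\sqrt{\big(f_i-f(t_i+\delta_i;b,c)\big)^2+\delta_i^2} \tag{2}$$

be the distance from $(t_i,f_i)$ to the point of the curve above $t_i+\delta_i$. The least orthogonal absolute deviations problem asks for a minimizer of

$$F(b,c,\delta)=\sum_{i=1}^m w_i d_i. \tag{3}$$

Marošević [6] proved that a minimizer exists for monotonic data with $0<f_i<A$, when $c$ is restricted to the sign of the trend. His argument follows earlier work on the exponential function (see [7], [10]). It takes a minimizing sequence, classifies the limits that can occur as $c\to\infty$, and constructs curves that fit better than these limits. Constant data and the degenerations $b\to0$ and $b\to\infty$ are treated separately. A related existence theorem, for total least squares and models of the form $\phi^{-1}(ax+b)$, is due to Jukić, Scitovski and Späth [5].

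In this note all these cases are replaced by one construction. We straighten the curves (1) by a change of ordinate, and consider the rectangle spanned by each data point and its fitted point. Any line that meets all these rectangles gives a fit at least as good as the original one. For monotonic data such a line can be found with slope and intercept bounded in terms of the data alone.

The ingredients are classical. Straightening the model by an inverse function is used in [5]. Describing the ascending lines through parallel rectangles by linear inequalities belongs to the theory of line transversals (see [2], [4], [9]), and our choice of intercept is the usual proof of Helly's theorem for intervals. Bounding a best fit by exact fits to subsets of the data is known for linear models with errors in the dependent variable only (see [1]), and goes back to Jacobi for least squares [3]. To our knowledge these ideas have not been combined to prove the theorem of [6]. No result of the cited papers is needed below.

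## 2. The existence problem

The function

$$\varphi(y)=A(1+e^{-y})^{-1/\gamma}$$

is a continuous increasing bijection from $\mathbb R$ onto $(0,A)$, and

$$f(t;b,c)=\varphi(at+\beta),\qquad\text{where } a=c\gamma,\quad \beta=-\ln b. \tag{4}$$

For data with distinct $t_i$ and with $0<f_i<A$, put

$$u_i=\varphi^{-1}(f_i),\qquad s_{ij}=\frac{u_j-u_i}{t_j-t_i}\quad(i\ne j).$$

Let $l$ and $L$ be the smallest and the largest of the slopes $s_{ij}$, and let

$$B=\max_i|u_i|+\max\{|l|,|L|\}\,\max_i|t_i|.$$

Parts (i) and (ii) of the following theorem are Theorem 1 of [6]. The bounds (5) are a by-product of our proof.

**Theorem 1.** *Let $A,\gamma>0$ and $m>2$. Suppose that $t_1<\dots<t_m$, and that $w_i>0$ and $0<f_i<A$ for every $i$.*

*(i) If $f_1\le\dots\le f_m$, then $F$ has a minimizer on $S\times\mathbb R^m$, where $S=\{(b,c): b>0,\ c\ge0\}$.*

*(ii) If $f_1\ge\dots\ge f_m$, then $F$ has a minimizer on $D\times\mathbb R^m$, where $D=\{(b,c): b>0,\ c\le0\}$.*

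*In both cases the minimizer $(b^*,c^*,\delta^*)$ can be chosen so that*

$$l\le\gamma c^*\le L,\qquad |\ln b^*|\le B,\qquad |\delta_i^*|\le A\quad(i=1,\dots,m). \tag{5}$$

**Proof. Case (i).** We use the parameters $(a,\beta,\delta)$ from (4), which range over $[0,\infty)\times\mathbb R\times\mathbb R^m$. By monotonicity every $s_{ij}\ge0$, so this domain contains the compact set

$$K=[l,L]\times[-B,B]\times[-A,A]^m.$$

The continuous functional $F$ has a minimum on $K$. It therefore suffices to prove the following.

$(*)$ *Every $(a,\beta,\delta)$ with $a\ge0$ can be replaced by some $(a',\beta',\delta')\in K$ without increasing any $d_i$.*

We may assume that all $|\delta_i|\le A$. Indeed, if $|\delta_i|>A$, then $d_i>A$, whereas setting $\delta_i=0$ makes $d_i<A$.

*The rectangles.* Let $R_i=[x_i^-,x_i^+]\times[y_i^-,y_i^+]$ be the smallest axis-parallel rectangle, possibly degenerate, that contains the points

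$$P_i=(t_i,u_i)\qquad\text{and}\qquad Q_i=\big(t_i+\delta_i,\ a(t_i+\delta_i)+\beta\big).$$

Since $\varphi$ is increasing, every $(x,y)\in R_i$ satisfies

$$|x-t_i|\le|\delta_i|,\qquad |f_i-\varphi(y)|\le\big|f_i-\varphi\big(a(t_i+\delta_i)+\beta\big)\big|. \tag{6}$$

So we only need a line $y=a'x+\beta'$, with $a'\in[l,L]$ and $|\beta'|\le B$, that meets every $R_i$. If it meets $R_i$ at $(x,y)$, we take $\delta_i'=x-t_i$, and (6) gives $(*)$.

A line $y=sx+r$ with $s\ge0$ meets $R_i$ exactly when $r$ lies in the range of $y-sx$ on $R_i$, which is the interval

$$I_i(s)=[\,y_i^--sx_i^+,\ \ y_i^+-sx_i^-\,].$$

*The slope.* Let $a'$ be the point of $[l,L]$ nearest to $a$. For $i\ne j$, the line $y=ax+\beta$ and the line through $P_i$ and $P_j$ have nonnegative slopes, and each meets both $R_i$ and $R_j$. Thus $I_i(s)$ and $I_j(s)$ intersect for $s=a$ and for $s=s_{ij}$. For these two values of $s$ we therefore have

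$$y_j^--sx_j^+\ \le\ y_i^+-sx_i^-. \tag{7}$$

Both sides are affine in $s$, and $a'$ lies between $a$ and $s_{ij}$ because $s_{ij}\in[l,L]$. Hence (7) also holds for $s=a'$.

*The intercept.* Since $P_i\in R_i$, the interval $I_i(a')$ contains $u_i-a't_i$, which also belongs to $[-B,B]$. Together with (7), this shows that among the intervals

$$I_1(a'),\ \dots,\ I_m(a'),\ [-B,B]$$

no left endpoint exceeds any right endpoint. The largest left endpoint $\beta'$ thus lies in all of them. The line $y=a'x+\beta'$ is the one required, and $(*)$ is proved.

**Case (ii).** We have $f(t;b,c)=f(-t;b,-c)$. Changing the signs of $c$ and of all $t_i$ and $\delta_i$, and numbering the data backwards, therefore preserves $F$ and leads to *Case (i)*. The slopes $s_{ij}$ change sign together with $c$, and $B$ is unchanged, so (5) carries over. $\square$

The distances (2) do not change when $A$ and all $f_i$ change sign. This gives the corollary of [6] for a negative saturation level.

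**Corollary 1.** *Let $A<0$, $\gamma>0$ and $m>2$. Suppose that $t_1<\dots<t_m$, and that $w_i>0$ and $A<f_i<0$ for every $i$. Then $F$ has a minimizer on $S\times\mathbb R^m$ if $f_1\ge\dots\ge f_m$, and on $D\times\mathbb R^m$ if $f_1\le\dots\le f_m$.* $\square$

**Remark 1.** *Statement $(*)$ controls each distance separately. Hence Theorem 1, with the same hypotheses and the same bounds (5), holds for every continuous function of $(d_1,\dots,d_m)$ that is nondecreasing in each variable. Examples are $\max_i w_id_i$ and the total least squares functional $\sum_i w_id_i^2$, the latter of which is also noted in [6].*

**Remark 2.** *The displayed definition of $F$ in [6] has $t_i$ in the exponent, while the proof given there uses $t_i+\delta_i$, as we do. The literal reading is covered too. Under it, $\delta=0$ is optimal for every $(b,c)$, so one has to minimize our $F(b,c,0)$. By (6), the construction above turns $\delta=0$ into $\delta'=0$. The minimum in Case (i) is therefore attained on the compact set $K\cap\{\delta=0\}$, and Case (ii) follows by the same reflection.*
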